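# How Well Discrete Bayesian Networks Approximate XOR: The Sharp Constant for Subpolynomial Order, and a Bound for Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling and Zhang proved that a discrete Bayesian network with at most $k$ parents per node cannot represent a function containing a $(k+1)$-XOR. We measure the size of this failure. For networks with $n$ attributes, no hidden nodes and $k=n^{o(1)}$, the largest fraction of the $n$-XOR that can be classified correctly is
$$\frac12+(1+o(1))\sqrt{\frac{k}{2\pi n}}.$$
The range is exact as well as the constant: among orders $k=o(n)$, the formula holds if and only if $k=n^{o(1)}$. It also holds, with $m$ in place of $n$, for an $m$-XOR contained in a function of $n$ attributes, provided $kn/m=m^{o(1)}$. We then extend the theorem of Ling and Zhang to hidden nodes. If these have at most $r$ joint states, the accuracy on any contained $m$-XOR is at most $1/2+m^{-c}$, where $c>0$ depends only on $k$ and $r$, and not on the number of attributes.

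## 1. Introduction

A Bayesian network describes a joint distribution through a graph and one conditional probability table per node. When the network is used for classification, a limit on the number of parents keeps the tables small. It also limits the decisions that the network can make.

**Definition 1** A *Bayesian network* (BN) is a directed acyclic graph on finite-valued variables, with a conditional distribution for each node given its parents. Its joint distribution $P$ is the product of these tables. Its *order* is the largest number of parents of a node. The *family* of a node consists of the node and its parents.

One node $C$ is the class, and $n$ nodes are observed attributes. Any further nodes are hidden and are summed out. There are no hidden nodes unless we say so. Given attribute values $a$ with $P(a)>0$, the classifier $f$ returns a class $c$ maximizing $P(c,a)$, with ties broken by a fixed ordering of the classes. If $P(a)=0$, it returns nothing, which counts as an error. In an *Augmented Naive Bayes* (ANB), $C$ is a parent of every attribute.

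**Definition 2** An *$m$-XOR pattern* selects two values for each of $m$ attributes, one fixed value for each other attribute, and two class values. Each selected pair is coded as $\pm1$. The *accuracy* of a BN on the pattern is $\Pr[f(x)=\chi(x)]$, where $x$ is uniform on $\{\pm1\}^m$ and $\chi(x)=\prod_v x_v$. The *advantage* is the accuracy minus $1/2$.

**Definition 3** For $k\ge1$ and $n\ge m\ge1$, let $\gamma(m,n,k)$ be the largest advantage on an $m$-XOR pattern of a BN with $n$ attributes, no hidden nodes and order at most $k$. Put $\gamma(n,k)=\gamma(n,n,k)$.

A classifier contains an $m$-XOR exactly when it has accuracy $1$ on some pattern. The main theorem of Ling and Zhang (2002) therefore says that $\gamma(m,n,k)<1/2$ for $m>k$. This guarantees one error among $2^m$ examples, and it does not cover hidden nodes, which they left for future work. We strengthen it in three ways.

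* **The sharp constant (Theorem 2 and Corollary 1).** If $kn/m=m^{o(1)}$, then $\gamma(m,n,k)\sim\sqrt{k/(2\pi m)}$. For $m=n$ and $k=o(n)$, this condition is also necessary.
* **Every order (Theorem 1 and Corollary 2).** For $k<n$, the accuracy on the $n$-XOR is at most $3/4$. The best accuracy tends to $1/2$ if $k=o(n/\log n)$. It tends to $3/4$ if $k<n$ grows faster than $n\log\log n/\log n$.
* **Hidden nodes (Theorem 3).** For bounded order and a bounded number of joint hidden states, the advantage decays as a power of $m$, uniformly in $n$. In particular, the largest contained XOR is bounded.

## 2. Related Work

Jaeger (2003) and Varando, Bielza and Larrañaga (2015) described the decisions of BN classifiers as signs of polynomials. On an XOR pattern, order $k$ gives degree at most $k$. Varando et al. (2018) carried the XOR obstruction over to Markov networks. These results concern exact representation.

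Aspnes et al. (1994) bounded the agreement between XOR and the sign of any polynomial of degree $k$. Combined with the polynomial description, their theorem gives
$$\gamma(m,n,k)\le \frac{k+1}{2\sqrt m}.\tag{1}$$
To our knowledge, $k/\sqrt m$ is the best order that published results give for BNs, and it is the right order for general polynomials with $k\le\sqrt m$. The bound $8k\sqrt m$ on total influence (OpenAI, 2026), which proves the asymptotic Gotsman–Linial conjecture, gives the same order. Bound (1) is trivial once $k\ge\sqrt m$. We do better because a BN supplies only about $n$ local terms.

Kim, Maldonado and Wellens (2017) bounded the total influence of a quadratic threshold function through the chromatic number of its interaction graph. A typical attribute of a BN can interact with about $k^2$ others, so colouring again leads to $k/\sqrt m$.

With hidden nodes, the classifier is the sign of a sum of exponentials of polynomials, and the degree bounds no longer apply. Basu et al. (2008) showed that a polynomial sign-representing parity on $\{1,2\}^m$ needs $m+1$ terms. This corresponds to linear exponents, whereas we need exponents of degree $k$.

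Several of our tools are borrowed. Interpolation on the middle layers of the cube is a standard device in the setting of Aspnes et al. Shrinking terms by a random restriction is standard in circuit complexity; see Goldmann (1997). The influence identity (4) and inequality (10) come from Diakonikolas et al. (2010). Separating large and small weights follows Servedio (2007). Our normal approximation uses the discrete Stein method of Nourdin, Peccati and Reinert (2010). The induction in Section 4.5 is modelled on the PET induction of Bergelson (1987).

## 3. The Accuracy of Voting ANBs

We first construct ANBs with high accuracy. All nodes in this section take values $\pm1$, and $\chi_S=\prod_{v\in S}x_v$. Each table contributes one summand to the log-odds of the class, and the class prior contributes any constant we choose. Unspecified tables are uniform.

An *ordinary block* is a set $S$ of at most $k$ attributes, with a *head* $v\in S$ whose parents are $C$ and $S\setminus\{v\}$. The table
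$$P(x_v\mid c,x_{S\setminus v})=\tfrac12\bigl(1+c\tanh(a/2)\chi_S\bigr)$$
contributes $a\chi_S$ to the log-odds, for any real $a$. Put
$$\beta(T)=2^{-T}\binom{T-1}{\lfloor (T-1)/2\rfloor}.$$
Then $\beta(2)=\beta(3)=1/4$ and $\beta(T)\sim(2\pi T)^{-1/2}$.

**Lemma 1** $\gamma(m,n,k)\ge\beta(\lceil m/k\rceil)$.

**Proof:** Partition the $m$ attributes into $T=\lceil m/k\rceil$ ordinary blocks. Their parities $y_1,\dots,y_T$ are independent uniform signs with product $\chi$. Let $\nu(y)$ count the negative ones, put $j=\lfloor(T-1)/2\rfloor$, and realize the affine log-odds
$$\ell(y)=(-1)^j\bigl(j+\tfrac12-\nu(y)\bigr).\tag{2}$$
The identity $\sum_{i\le j}(-1)^i\binom Ti=(-1)^j\binom{T-1}{j}$ shows that the advantage is $\beta(T)$. ∎

When $k$ is large, we can use blocks of more than $k$ attributes, at the price of rare errors.

**Lemma 2** Let $M,d,b,u$ be positive integers with $d\le M$ and $db+u\le k$, and put $s=\binom Md$. Let $S$ be a set of attributes with $M\le|S|\le Mb$, and let $a$ be real. Then $su$ auxiliary attributes, each with at most $k$ parents, can contribute a quantity arbitrarily close to $a\chi_S$, outside an event of uniform probability at most $2e^{-d^2/(2M)}+s2^{-u}$.

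**Proof:** Split $S$ into $M$ nonempty parts of size at most $b$, with parities $y_1,\dots,y_M$. At most $d+1$ integers $\nu$ satisfy $|\nu-M/2|\le d/2$. Interpolate $a(-1)^\nu$ at these integers by a polynomial $q$ of degree at most $d$. By Hoeffding's inequality, $q(\nu(y))=a\chi_S$ except with probability $2e^{-d^2/(2M)}$. Moreover, $q(\nu(y))$ is a sum of $s$ functions $\varphi$, each depending on at most $d$ parts.

For each $\varphi$, introduce attributes $z_1,\dots,z_u$. The parents of $z_i$ are $C$, the arguments of $\varphi$, and $z_1,\dots,z_{i-1}$. If an earlier $z_j$ equals $1$, let $z_i$ be uniform. Otherwise let $z_i=1$ have probability $\theta e^{\varphi}$ in class $+1$ and probability $\theta$ in class $-1$. As $\theta\to0$, the total contribution of these tables tends to $\varphi$, unless all the $z_i$ equal $-1$. That exception has uniform probability $2^{-u}$. ∎

We call such an $S$ an *enlarged block*. In the $n$-XOR, the auxiliary attributes are themselves arguments of the target, so we put them into ordinary blocks with fresh heads. The graph stays acyclic, because heads have no children. Since $|\ell|\ge1/2$ in (2), a partition of all attributes into $T$ blocks has advantage at least $\beta(T)$ minus the exceptional probabilities.

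**Lemma 3** Let $n\to\infty$.

(a) If $k=o(n)$ and $k\ge n^c$ for a fixed $c>0$, then $\liminf\gamma(n,k)\big/\sqrt{k/(2\pi n)}>1$.

(b) If $k=o(n)$ and $k=n^{1-o(1)}$, this ratio tends to infinity.

(c) If $k<n$ and $n/k=o(\log n/\log\log n)$, then $\gamma(n,k)\ge1/4-o(1)$.

**Proof:** For (a) and (b), put $t=n/k$, fix $0<\alpha<1$, and take
$$M=\lceil4\alpha^{-2}\ln t\rceil,\quad d=\lceil\alpha M\rceil,\quad s=\tbinom Md,\quad u=\lceil\log_2(st^2)\rceil,\quad b=\lfloor(k-u)/d\rfloor.$$
Suppose for now that $s\le\sqrt k$. Then $d,u=O(\log k)$, $su=o(k)$ and $Mb\sim k/\alpha$.

Form $T_1=\lfloor n/(Mb+su+1)\rfloor\sim\alpha t$ enlarged blocks of size $Mb$, each with its own auxiliary attributes. Between $T_1$ and $T_1+O(k)$ attributes remain unused. The auxiliary attributes fit into $\lceil T_1su/(k-1)\rceil=o(t)$ ordinary blocks, whose heads we take from the unused attributes. What is left fits into $o(t)$ further ordinary blocks.

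There are $(1+o(1))\alpha t$ blocks in all, and the exceptional probability is at most $3T_1/t^2=O(1/t)$. Hence
$$\gamma(n,k)\ge(1-o(1))(2\pi\alpha t)^{-1/2}.$$

It remains to ensure that $s\le\sqrt k$. In (a), we have $\ln s\le(1-\alpha)M\ln\frac e{1-\alpha}$ and $t\le k^{1/c}$, so a fixed $\alpha$ close enough to $1$ works. In (b), we have $s\le2^M=k^{o(1)}$, so every fixed $\alpha$ works.

For (c), put $t=\lceil n/k\rceil$, and choose integers $\lambda\to\infty$ with $\lambda t\ln(2et)=o(\ln k)$. Take $d=2t\lambda$ and $M=2td$, so that $s=\binom Md\le(2et)^d=k^{o(1)}$. Take $u=\lceil\log_2(sk)\rceil$ and $b=\lfloor(k-u)/d\rfloor$. For large $n$ we have $Mb\ge n$ and $su+1\le k$. Use one enlarged block of $n-su-1\ge M$ attributes, and one ordinary block made of the auxiliary attributes and a head. The advantage is at least $\beta(2)-2e^{-\lambda/2}-1/k$. ∎

## 4. The Accuracy of General BNs

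### 4.1 From Networks to Signs of Functions

We now allow arbitrary graphs, arbitrary finite domains and zero table entries. Expectations over a cube are uniform, and polynomials are multilinear. Put $\operatorname{sgn}0=1$ and $\operatorname{corr}(F)=|\mathbb E[\chi\operatorname{sgn}F]|$.

**Lemma 4** Consider a BN of order at most $k$, with $n$ attributes, and an XOR pattern.

(a) If the hidden nodes have $r$ joint states, there is a function $F=\sum_{i=1}^{2r}\pm e^{p_i}$, with $\deg p_i\le k$, such that $\operatorname{sgn}F=f$ wherever $f\in\{\pm1\}$.

(b) If there are no hidden nodes, the same conclusion holds for a nowhere-zero function $p=\sum_{j\in J}\varphi_j(x_{S_j})$. Here $J$ consists of $C$ and its children, and the *scope* $S_j$ is the set of unfixed attributes in the family of $j$. Moreover, $|S_j|\le k$ and $\sum_j|S_j|\le kn$.

The advantage is therefore at most $\operatorname{corr}(F)/2$ in (a), and at most $\operatorname{corr}(p)/2$ in (b).

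**Proof:** Tables whose families contain neither $C$ nor a hidden node give a common factor, which is positive wherever $f$ is defined. Each other table involves at most $k$ attributes. For $c=\pm1$, let $W_c(x)$ be the product of these other tables, summed over the hidden states. If $f(x)=c$, then $W_c(x)>0$ and $W_c(x)\ge W_{-c}(x)$, with equality only if the tie rule prefers $c$.

Multiply the preferred $W_c$ by $1+\theta$, where $\theta>0$ is small enough that all these inequalities hold strictly. Replace zero entries by a positive number small enough to preserve them. A further small change of $\theta$ makes $W_+\ne W_-$ everywhere. Take $F=W_+-W_-$ in (a), and $p=\ln(W_+/W_-)$ in (b).

For the last bound in (b), either $S_C$ is empty, or $C$ has a parent and hence at most $n-1$ children. ∎

### 4.2 Bounds for BNs of Every Order

Aspnes et al. (1994) proved that the sign of a nowhere-zero polynomial of degree at most $D$ on $\{\pm1\}^M$ disagrees with $\chi$ at no fewer than $\sum_{i<(M-D)/2}\binom Mi$ points. Apply this to $p$ and $-p$, and use $2^{-M}\binom Mi\le M^{-1/2}$. The result is
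$$\operatorname{corr}(p)\le(D+1)/\sqrt M.\tag{3}$$

Before using (3), we lower the degree by fixing variables. For any set $U$ of variables, $\operatorname{corr}(p)$ is at most the average correlation of the restrictions of $p$ that leave exactly $U$ free.

**Lemma 5** Take the scopes of Lemma 4(b) for an $m$-XOR pattern. Let $0<\eta\le1/2$, and put
$$\Lambda=kn/m,\qquad K=\min\{k,\;3\eta^{-2}\ln(\Lambda/\eta^2)\}.$$
There is a set $U$ of at least $(1-\eta)^2Km/k$ variables, each lying in at most $\Lambda/\eta$ scopes, such that $|S_j\cap U|\le(1+2\eta)K$ for all $j$.

**Proof:** Discard the variables that lie in more than $\Lambda/\eta$ scopes. There are at most $\eta m$ of them. If $K=k$, keep all the others.

Otherwise, select each remaining variable independently with probability $K/k$. Delete a selected variable if one of its scopes contains more than $(1+\eta)K$ other selected variables. By Chernoff's inequality, the conditional probability of deletion is at most $(\Lambda/\eta)e^{-\eta^2K/3}=\eta$. So some outcome has the required size. Each scope retains at most $1+(1+\eta)K$ variables, and $\eta K\ge1$. ∎

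**Theorem 1** For all $k\ge1$ and $n\ge m\ge1$,
$$\gamma(m,n,k)\le11\sqrt{\frac{k\ln(4kn/m)}{m}}.$$
If $m>k$, then also $\gamma(m,n,k)\le\frac12-2^{-(n-m+2)}$.

**Proof:** Apply Lemma 5 with $\eta=1/2$, and then (3) with $D=2K$ and $M=|U|\ge Km/(4k)$. Since $K\ge1$, the advantage is at most $3\sqrt{Kk/m}$. The first bound follows from $K\le12\ln(4\Lambda)$.

For the second bound, we find a set $V$ of at most $n-m+2$ variables that is contained in no scope. Every scope misses some variable, because $m>k$. There are two cases.

(1) No unfixed attribute is a child of $C$. Then $|J|\le n-m+1$, and we choose one variable outside each scope.

(2) Some unfixed attribute is a child of $C$. Let $v$ be the last one in a topological order. It lies only in its own scope and in scopes of fixed attributes. Choose $v$, together with one variable outside each of these at most $n-m+1$ scopes.

On each subcube with free variables $V$, the sum of $\chi p$ is zero. Since $p$ has no zeros, each such subcube has a point with $\chi p<0$, and the classifier is wrong there. ∎

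### 4.3 The Influence of Local Polynomials

To obtain the sharp constant, we must replace $D$ by $\sqrt D$ in (3). This is possible when each variable takes part in few interactions.

Write $\partial_vF=\frac12(F|_{x_v=1}-F|_{x_v=-1})$. For a sign function $g$, the influence of $v$ is $\mathbb E|\partial_vg|$, and the total influence $I(g)$ is the sum of the influences. Each influence is at least $|\mathbb E[\chi g]|$. Thus, on $M$ variables,
$$\operatorname{corr}(F)\le I(\operatorname{sgn}F)/M.$$

Let $g=\operatorname{sgn}F$ and $\xi_v=\operatorname{sgn}\partial_vF$. The function $\xi_v$ does not depend on $x_v$, and it equals $\partial_vg$ wherever the latter is nonzero. Hence
$$\mathbb E|\partial_vg|=\mathbb E[g\,x_v\xi_v].\tag{4}$$

**Definition 4** Given a polynomial, let $\mathcal N(v)$ consist of $v$ and the variables that share a monomial with it. The polynomial is *$L$-local* if every variable $v$ occurs in at most $L$ monomials and has $|\mathcal N(v)|\le L$.

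**Lemma 6** If $p$ is an $L$-local polynomial of degree at most $D$ on $M$ variables, then
$$I(\operatorname{sgn}p)\le\sqrt M\left(\sqrt{2D/\pi}+O(L^3M^{-1/50})\right),$$
where the implied constant is absolute.

**Proof:** We may assume that $D\le L$. Write $p=\sum_Sc_S\chi_S$, $g=\operatorname{sgn}p$ and $Q_V=\sum_{v\in V}x_v\xi_v$.

The summands of $Q_V$ for $u$ and $v$ are orthogonal unless $u\in\mathcal N(v)$. Therefore, even after the variables outside $V$ are fixed,
$$\mathbb EQ_V=0,\qquad\mathbb EQ_V^2\le L|V|.\tag{5}$$
Also, each $\mathcal N(v)$ meets at most $L^2$ of the sets $\mathcal N(u)$. So if each $X_v$ depends only on the variables in $\mathcal N(v)$, then
$$\operatorname{Var}\sum_vX_v\le L^2\sum_v\mathbb EX_v^2.\tag{6}$$

Give $v$ the weight $w_v=\sum_{S\ni v}|c_S|$. Let $H$ consist of the $\lceil M^{4/5}\rceil$ variables of largest weight, and let $V$ be its complement. Put $\tau=\min_{v\in H}w_v$ and $A=M^{1/10}$. By (4) and (5),
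$$I(g)=\mathbb E[gQ_V]+O(\sqrt L\,M^{2/5}).$$
If $\tau=0$, the variables of $V$ have no influence and we are done. Assume $\tau>0$. Let $\mu$ and $\sigma^2$ be the conditional mean and variance of $p$ given $x_H$. We split the assignments of $x_H$ into two cases.

**(1) Small variance: $\sigma<A\tau$.** We first bound the unconditional probability that $|p|\le A^2\tau$.

Greedily choose $H'\subseteq H$, with $|H'|\ge|H|/L^2$, such that the sets $\mathcal N(v)$ for $v\in H'$ are disjoint. For $v\in H'$ we have $|\partial_vp|\le w_v$ and $\mathbb E(\partial_vp)^2\ge w_v^2/L$. It follows that
$$\Pr\bigl[|\partial_vp|\ge\tau/\sqrt{2L}\bigr]\ge1/(2L).$$
These events are independent, and they depend only on variables outside $H'$. Let $N$ count those that occur. Comparison with a binomial variable gives $\mathbb E(N+1)^{-1}\le2L/|H'|$.

Given the variables outside $H'$, the polynomial is affine in $x_{H'}$, with coefficients $\partial_vp$. Erdős (1945) proved that a random signed sum with $N$ coefficients of magnitude at least $a$ falls in a given open interval of length $2a$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}$. This is at most $(N+1)^{-1/2}$. Take $a=\tau/\sqrt{2L}$, and cover $[-A^2\tau,A^2\tau]$ by $O(A^2\sqrt L)$ such intervals. Then
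$$\Pr[|p|\le A^2\tau]=O\bigl(A^2L^2/\sqrt{|H|}\bigr)=O(L^2M^{-1/5}).$$

If $g\ne\operatorname{sgn}\mu$, then $|p|\le|p-\mu|$. Chebyshev's inequality now gives
$$\Pr[\sigma<A\tau,\ g\ne\operatorname{sgn}\mu]\le A^{-2}+\Pr[|p|\le A^2\tau]=O(L^2M^{-1/5}).$$
Since $\mathbb E[Q_V\mid x_H]=0$, we may replace $g$ by $g-\operatorname{sgn}\mu$ in this case. By (5) and Cauchy–Schwarz, the case contributes $O(L^{3/2}M^{2/5})$ to $\mathbb E[gQ_V]$.

**(2) Large variance: $\sigma\ge A\tau$.** Fix such an $x_H$. Expectations are now over $x_V$, and sums over $v$ range over $V$. Put
$$W=\frac{p-\mu}\sigma=\sum_{S\ne\emptyset}a_S\chi_S,\qquad Y=\sum_{S\ne\emptyset}\frac{a_S}{|S|}\chi_S,\qquad\omega_v=\sum_{S\ni v}|a_S|.$$
Both $|\partial_vW|$ and $|\partial_vY|$ are at most $\omega_v$. Fixing variables preserves locality and does not increase weights, so
$$\omega_v\le1/A,\qquad\sum_v\mathbb E(\partial_vW)^2\le D,\qquad\sum_v\omega_v^2\le LD\le L^2.$$
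For a function $\psi$ with Lipschitz derivative, Taylor's theorem gives
$$|\partial_v[\psi(W)]-\psi'(W)\partial_vW|\le\|\psi''\|_\infty(\partial_vW)^2.\tag{7}$$

We first show that $W$ is nearly normal. By Parseval's identity,
$$\mathbb E[W\psi(W)]=\sum_v\mathbb E\bigl[\partial_vY\,\partial_v[\psi(W)]\bigr].$$
The sum $\sum_v\partial_vY\,\partial_vW$ has mean $1$, and by (6) its variance is at most $L^2\sum_v\omega_v^4\le L^4/A^2$. Using (7) and $\sum_v\omega_v^3\le L^2/A$, we get
$$|\mathbb E[W\psi(W)-\psi'(W)]|\le(\|\psi'\|_\infty+\|\psi''\|_\infty)L^2/A.$$
Let $Z$ be standard normal. For every $1$-Lipschitz $\phi$, the equation $\psi'(w)-w\psi(w)=\phi(w)-\mathbb E\phi(Z)$ has a solution with $\|\psi'\|_\infty\le1$ and $\|\psi''\|_\infty\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Hence, for every such $\phi$,
$$|\mathbb E\phi(W)-\mathbb E\phi(Z)|\le3L^2M^{-1/10}.\tag{8}$$

Next we smooth the sign. We have $g=\operatorname{sgn}(W-w_0)$, where $w_0=-\mu/\sigma$. Put $\delta=M^{-1/25}$. Choose a smooth nondecreasing $\psi$ that equals $\operatorname{sgn}(w-w_0)$ for $|w-w_0|\ge\delta$, with $\|\psi'\|_\infty=O(1/\delta)$ and $\|\psi''\|_\infty=O(1/\delta^2)$.

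The integral of $\psi'$ is $2$, and the normal density is at most $(2\pi)^{-1/2}$. Apply (8), after rescaling, to $\psi'$ and to a trapezoid lying above the indicator of $[w_0-\delta,w_0+\delta]$. This gives
$$\mathbb E\psi'(W)\le\sqrt{2/\pi}+O(L^2M^{-1/50}),\qquad\Pr[|W-w_0|\le\delta]=O(L^2\delta).\tag{9}$$
By (5) and Cauchy–Schwarz, replacing $g$ by $\psi(W)$ changes $\mathbb E[gQ_V]$ by $O(L^{3/2}M^{1/2-1/50})$.

Finally, put $B=\sum_v|\partial_vW|$. Then $\mathbb EB\le\sqrt{DM}$ by Cauchy–Schwarz, and $\operatorname{Var}B\le L^2D$ by (6). Since $\xi_v\partial_vW=|\partial_vW|$ and $\psi'\ge0$, inequality (7) yields
$$\begin{aligned}
\mathbb E[\psi(W)Q_V]&=\sum_v\mathbb E\bigl[\xi_v\,\partial_v[\psi(W)]\bigr]\\
&\le\mathbb E[B\psi'(W)]+D\|\psi''\|_\infty\\
&\le\sqrt{DM}\,\mathbb E\psi'(W)+L\sqrt D\,\|\psi'\|_\infty+D\|\psi''\|_\infty .
\end{aligned}$$
By (9), this is at most $\sqrt{2DM/\pi}+O(L^3M^{1/2-1/50})$.

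Averaging over $x_H$ and adding the contribution of case (1) proves the lemma. ∎

### 4.4 The Sharp Constant

We can now show that, for subpolynomial order, no BN is asymptotically better than the vote of Lemma 1.

**Theorem 2** For every $\varepsilon>0$ there are $c>0$ and $m_0$ such that, whenever $n\ge m\ge m_0$, $k\ge1$ and $kn/m\le m^c$,
$$(1-\varepsilon)\sqrt{\frac k{2\pi m}}\le\gamma(m,n,k)\le(1+\varepsilon)\sqrt{\frac k{2\pi m}}.$$

**Proof:** Fix $0<\eta\le1/2$ and put $c=\eta^2/2000$. Since $m/k\ge m^{1-c}$, the lower bound follows from Lemma 1.

For the upper bound, take $p$ from Lemma 4(b) and $U$ from Lemma 5. Put $M=|U|$ and $D=(1+2\eta)K\ge1$. Then
$$M\ge\frac{m^{1-c}}4,\qquad\frac DM\le\frac{1+2\eta}{(1-\eta)^2}\cdot\frac km.$$
Each variable of $U$ lies in at most $\Lambda/\eta$ scopes, and each scope has at most $D$ variables in $U$. So every restriction of $p$ to $U$ has degree at most $D$ and is $L$-local, where
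$$L=2^D\Lambda/\eta\le(\Lambda/\eta^2)^{6/\eta^2}.$$
As $\Lambda\le m^c$, we have $L^3=O_\eta(m^{9/1000})$. Hence $L^3M^{-1/50}\to0$ as $m\to\infty$, uniformly over the networks under consideration.

By Lemma 6, the advantage is at most
$$\frac12\sqrt{\frac DM}\left(\sqrt{\frac2\pi}+o(1)\right)\le\left(\frac{\sqrt{1+2\eta}}{1-\eta}+o(1)\right)\sqrt{\frac k{2\pi m}}.$$
Choose $\eta$ small in terms of $\varepsilon$, and then choose $m_0$ large. ∎

**Corollary 1** Let $k=k(n)=o(n)$. Then $\gamma(n,k)\sim\sqrt{k/(2\pi n)}$ if and only if $k=n^{o(1)}$.

**Proof:** Sufficiency follows from Theorem 2. If the condition fails, then $k\ge n^c$ along a subsequence for some $c>0$, and Lemma 3(a) applies. ∎

Combining Theorem 1 with Lemmas 1 and 3(c) describes the large orders.

**Corollary 2** If $k<n$, then $\gamma(n,k)\le1/4$, with equality when $n\le3k$. As $n\to\infty$:

(a) $\gamma(n,k)\to0$ if $k=o(n/\log n)$;

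(b) $\gamma(n,k)\to1/4$ if $k<n$ and $k\log n/(n\log\log n)\to\infty$.

### 4.5 BNs with Hidden Nodes

The log-odds of a network with hidden nodes need not have low degree. We work instead with the exponential sum of Lemma 4(a).

For any $F$ on $\{\pm1\}^M$, identity (4) and Cauchy–Schwarz give
$$I(\operatorname{sgn}F)^2\le\mathbb E\Bigl(\sum_vx_v\xi_v\Bigr)^2=M+\sum_{u\ne v}\mathbb E[\partial_u\xi_v\,\partial_v\xi_u]\le M+\sum_vI(\operatorname{sgn}\partial_vF).\tag{10}$$

**Lemma 7** For all positive integers $k$ and $R$ there is $c>0$ with the following property. If $F=\sum_{j=1}^Ra_je^{p_j}$ on $\{\pm1\}^M$, with real coefficients $a_j$ and real polynomials $p_j$ of degree at most $k$, then $I(\operatorname{sgn}F)\le2M^{1-c}$.

**Proof:** A *group of level $i$* is a nonempty list of polynomials of degree at most $i$ whose pairwise differences have degree at most $i-1$. Say that $F$ has *type* $(t_1,\dots,t_k)$ if its exponents can be divided into some constants and, for each $i$, exactly $t_i$ groups of level $i$. Every $F$ in the statement has type $(0,\dots,0,R)$.

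Order the types lexicographically, starting from the highest level. This is a well-ordering. We prove by induction on the type that, for every number $R$ of terms, some $c\in(0,1]$ depending only on the type and $R$ works. A function of type $(0,\dots,0)$ is constant, so the first case is trivial.

Let $F$ have a nonzero type, and let $i$ be the lowest level with $t_i>0$. For any $v$, the function $\partial_vF$ is an exponential sum with at most $2R$ terms. The terms listed as constants disappear. Every other exponent $p$ is replaced by its two restrictions to $x_v=\pm1$. These differ by $2\partial_vp$, so each group becomes a group of the same level.

Choose an exponent $q$ from one of the resulting groups of level $i$, and multiply $\partial_vF$ by $e^{-q}$. This does not change its sign. The other groups have level at least $i$, so they remain groups of their levels. The members of the chosen group now have degree at most $i-1$. We list them as singleton groups of level $i-1$, or as constants if $i=1$.

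The new type has one group fewer at level $i$ and is unchanged above that level. It is therefore an earlier type. It also belongs to a finite set determined by the old type and $R$. By induction, there is one $c\in(0,1]$, depending only on these data, such that $I(\operatorname{sgn}\partial_vF)\le2M^{1-c}$ for all $v$. Then (10) gives
$$I(\operatorname{sgn}F)^2\le M+2M^{2-c}\le4M^{2-c}.$$
So $c/2$ works for $F$. ∎

**Theorem 3** For all $k,r\ge1$ there is $c=c(k,r)>0$ such that the following holds. Let a BN have order at most $k$, and let its hidden nodes have at most $r$ joint states. Whatever the number of attributes and the sizes of their domains, its accuracy on every $m$-XOR pattern is at most $1/2+m^{-c}$. In particular, its classifier contains no $m$-XOR with $m>2^{1/c}$.

**Proof:** Take $F$ from Lemma 4(a), and apply Lemma 7 with $R=2r$. The advantage is at most $\operatorname{corr}(F)/2\le I(\operatorname{sgn}F)/(2m)\le m^{-c}$. ∎

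The dependence on $r$ cannot be removed. A chain of binary hidden nodes that store partial parities represents any XOR with order $2$.

## 5. Conclusions

For subpolynomial order, the best fully observed BN for XOR is asymptotically no better than a vote among the parities of disjoint blocks of $k$ attributes. Its advantage is $(1+o(1))\sqrt{k/(2\pi n)}$. For $k=o(n)$, this stops being true as soon as $k$ reaches a fixed power of $n$, because auxiliary attributes can then enlarge the blocks. Even so, a constant advantage requires $\Omega(n/\log n)$ parents, whereas the polynomial degree bound requires only $\Omega(\sqrt n)$. At bounded order, a bounded number of hidden states does not remove the XOR obstruction, however many attributes are added.

Three quantities remain undetermined. We do not have the exact asymptotics of $\gamma(n,k)$ when $k$ is a fixed power of $n$. The order needed for a constant advantage is located only up to a factor of about $\log\log n$. Finally, the exponent $c(k,r)$ produced by our induction is very small, and we do not know its best value.
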